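# Asymptotically Optimal Search Directions for Conjugate Gradient Methods without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Zhang replaced the line search in conjugate gradient methods by a steplength formula with a parameter $\delta$. We ask which search directions, among all possible ones, reach a given function value in the fewest steps of this formula. (1) For any $C^3$ function with Lipschitz gradient, convex or not, and any reachable value, the Dai–Yuan method with a suitable first direction exceeds the least number of steps by an amount that stays bounded as $\delta\to0$. (2) In the same limit, the Fletcher–Reeves, Polak–Ribière, Hestenes–Stiefel and Conjugate Descent methods lose a constant factor on every strictly convex quadratic, provided the initial gradient is not an eigenvector. (3) For strictly convex quadratics we find the least number of steps explicitly, in the limit of small $\delta$ and then high accuracy. (4) For these functions and each fixed admissible $\delta$, a suitable first direction gives the Dai–Yuan method the best possible convergence factor, which does not involve the smallest eigenvalue. The first directions in (1) and (4) depend on global information about the function.

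**Keywords:** conjugate gradient methods, steplength formula, Dai–Yuan method, minimum-time problem

**AMS subject classification:** 90C30, 65K05, 49K15

## 1. Introduction

Conjugate gradient methods minimize a smooth function $f$ on $\mathbb R^n$ by the recurrences

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1}$$

$$d_k=-g_k+\beta_kd_{k-1}\quad\text{for }k>1, \tag{2}$$

where $g_k=\nabla f(x_k)$. The first direction $d_1$ is customarily $-g_1$, but here we leave it free. Five classical choices of $\beta_k$ are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PR}=\frac{g_k^{\mathrm T}(g_k-g_{k-1})}{\|g_{k-1}\|^2}, \tag{3}$$

$$\beta_k^{HS}=\frac{g_k^{\mathrm T}(g_k-g_{k-1})}{d_{k-1}^{\mathrm T}(g_k-g_{k-1})},\qquad \beta_k^{CD}=\frac{\|g_k\|^2}{-d_{k-1}^{\mathrm T}g_{k-1}}, \tag{4}$$

$$\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^{\mathrm T}(g_k-g_{k-1})}. \tag{5}$$

They define the Fletcher–Reeves (FR) [8], Polak–Ribière (PR) [14], Hestenes–Stiefel (HS) [9], Conjugate Descent (CD) [7] and Dai–Yuan (DY) [5] methods. Sun and Zhang [17] proposed the steplength

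$$\alpha_k=-\frac{\delta\,g_k^{\mathrm T}d_k}{d_k^{\mathrm T}Q_kd_k},\qquad Q_k\succeq I,\quad 0<\delta<1/\mu, \tag{6}$$

where $\mu$ is a Lipschitz modulus of $\nabla f$. (We have scaled their lower bound on $Q_k$ to $1$.) For bounded $Q_k$ and bounded level sets they proved global convergence of all five methods, assuming strong convexity for FR, HS and DY. Chen and Sun [2] and Labat and Idier [11] extended the convergence theory to larger families of methods. These papers fix the directions in advance and do not ask which directions suit the formula best.

The classical optimality of conjugate directions [9] concerns quadratic functions and exact steps. Mudrik, Kaminer and Khargonekar [13] recently posed first-order optimization as a minimum-time control problem, and they recover the linear conjugate gradient iterates from its optimality conditions on quadratics. For general functions, Dai and Kou [4] obtain $\beta_k$ from a one-step comparison with a quasi-Newton direction, and Das Gupta et al. [6] bound the worst case of FR and PR with exact line search. In continuous time, Ross [16] derives momentum equations from optimal control, and Betti et al. [1] solve a scalar least-time problem attached to the gradient flow. We know of no result in which a classical $\beta_k$ competes with all sequences of directions on each individual nonquadratic function.

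Formula (6) assigns a step to every direction. Hence there is a least number $N^*$ of steps in which $f$ can be lowered by a prescribed amount, the minimum being over all directions, not necessarily of the form (2), and all $Q_k$. We ask how large $N^*$ is and which directions achieve it. We prove the following.

(1) Let $f$ be $C^3$ with Lipschitz gradient, and let the decrease be attainable. As $\delta\to0$, $N^*$ is of order $1/\delta$, and the DY method with $Q_k=I$ and a suitable $d_1$ takes $N^*+O(1)$ steps (theorem 8).

(2) Let $f$ be a strictly convex quadratic, and suppose that $g_1$ is not an eigenvector of its Hessian. For small $\delta$, each of the other four methods takes at least $(1+c)N^*$ steps, whatever $d_1$ and $Q_k$ are. Here $c>0$ does not depend on $\delta$ (theorem 9).

(3) Let $f$ be a strictly convex quadratic with largest eigenvalue $\mu$ and condition number $\kappa$. For relative accuracy $\varepsilon\to0$,
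$$\lim_{\delta\to0}\delta N^*=\frac1{2\mu}\log\frac1\varepsilon+\Gamma(x_1)+o(1),$$
where $\Gamma$ is explicit and $\max\mu\Gamma=2\kappa+O(\log\kappa)$ for large $\kappa$ (theorem 10).

(4) For such a quadratic and every fixed $\delta<1/\mu$, a suitable $d_1$ gives the DY method the convergence factor $1-\delta\mu$, which no choice of directions can improve. The method then needs $O\big((\kappa+\log(1/\varepsilon))/(\delta\mu)\big)$ steps (theorem 11).

For comparison, when $x_1$ lies on the longest axis of a level ellipsoid, both steepest descent and Newton directions need of the order of $\kappa\log(1/\varepsilon)/(\delta\mu)$ steps of (6) for large $\kappa$. The role of $d_1$ also differs from its role under exact line search, where a nonstandard first direction usually destroys finite termination [3,15].

## 2. The proof for optimality

Throughout, $n\ge2$, $g=\nabla f$, $f_k=f(x_k)$ and $g_1\ne0$. We use two assumptions, the second being a special case of the first.

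**Assumption 1.** The function $f$ is $C^3$ on $\mathbb R^n$, and $g$ is Lipschitz continuous with modulus $\mu$.

**Assumption 2.** $f(x)=\frac12x^{\mathrm T}Ax$, where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n=\mu$. We write $\kappa=\mu/\lambda_1$.

A *formula sequence* is a sequence generated from $x_1$ by (1) and (6), with arbitrary $d_k\neq0$ and $Q_k\succeq I$. For $D>0$, let $N^*(\delta,D)$ be the least $N$ such that $f_{N+1}\le f_1-D$ for some formula sequence.

A step with $g_k^{\mathrm T}d_k=0$ does not move and is called *null*. For any other step put

$$p_k=-\frac{d_k}{g_k^{\mathrm T}d_k},\qquad a_k=\frac{\delta}{p_k^{\mathrm T}Q_kp_k},\qquad \rho_k=-g_{k+1}^{\mathrm T}p_k. \tag{7}$$

The number $\rho_k$ is the one used in [17]. We have

$$x_{k+1}=x_k+a_kp_k,\qquad g_k^{\mathrm T}p_k=-1,\qquad a_k\|p_k\|^2\le\delta, \tag{8}$$

with equality in the last relation if $Q_k=I$. Since $\|p_k\|\|g_k\|\ge1$, assumption 1 gives

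$$|1-\rho_k|\le\delta\mu,\qquad \|g_{k+1}-g_k\|\le\delta\mu\|g_k\|. \tag{9}$$

In particular, no $g_k$ vanishes.

A *DY run* is a formula sequence with $Q_k=I$, $g_1^{\mathrm T}d_1\ne0$, and directions given by (2) and (5). If the denominator in (5) vanishes, which cannot happen for strictly convex $f$, we keep the previous direction.

**Lemma 1.** Under assumption 1, a DY run has no null steps and satisfies

$$p_{k+1}=p_k-b_kg_{k+1},\qquad b_k=\frac{1-\rho_k}{\|g_{k+1}\|^2}, \tag{10}$$

$$\|p_{k+1}\|^2=\|p_k\|^2+\frac{1-\rho_k^2}{\|g_{k+1}\|^2}. \tag{11}$$

*Proof.* Suppose that step $k$ is not null. Then $p_k^{\mathrm T}(g_{k+1}-g_k)=1-\rho_k$. If $\rho_k\ne1$, this gives $d_{k+1}=-g_{k+1}+p_k/b_k$. If $\rho_k=1$, then $d_{k+1}=d_k$. In both cases $d_{k+1}$ is a nonzero multiple of $p_k-b_kg_{k+1}$, whose inner product with $g_{k+1}$ is $-1$. This proves (10). Taking squared norms gives (11), which is the identity underlying [5]. □

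A *descent curve of depth $D$* is a curve $\gamma\in H^1([0,D];\mathbb R^n)$ with $\gamma(0)=x_1$ and $f(\gamma(t))=f_1-t$. Define

$$E(\gamma)=\int_0^D\|\gamma'(t)\|^2dt,\qquad T(D)=\inf_\gamma E(\gamma). \tag{12}$$

A descent curve attaining a finite infimum is called *optimal*.

**Lemma 2.** Suppose that assumption 1 holds, and put $\tau=-\mu^{-1}\log(1-\delta\mu)$. The polygon through a finite formula sequence, parametrized by the decrease of $f$, is a descent curve, and each step contributes at most $\tau$ to $E$. Consequently, if some formula sequence lowers $f$ by $D$, then $T(D)<\infty$ and

$$N^*(\delta,D)\ge\frac{T(D)}{\tau}\ge\frac{T(D)}\delta-\mu T(D). \tag{13}$$

*Proof.* Null steps contribute nothing. On any other step let $\sigma(s)=-g(x_k+sp_k)^{\mathrm T}p_k$ for $0\le s\le a_k$. Then

$$|\sigma(s)-1|\le\mu s\|p_k\|^2\le\delta\mu<1. \tag{14}$$

Thus $f$ decreases strictly along the step, $dt=\sigma\,ds$, and $\gamma'=p_k/\sigma$. The contribution to $E$ is

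$$\int_0^{a_k}\frac{\|p_k\|^2}{\sigma(s)}\,ds\le\int_0^\delta\frac{du}{1-\mu u}=\tau\le\frac{\delta}{1-\delta\mu}.$$

Cutting the polygon off at depth $D$ gives (13). □

**Lemma 3.** Suppose that assumption 1 holds and $T(D)<\infty$. Then an optimal curve exists. Every optimal curve avoids the stationary points of $f$, is $C^2$, and satisfies

$$\gamma''=-\frac{\gamma'^{\mathrm T}\nabla^2f(\gamma)\gamma'}{\|g(\gamma)\|^2}\,g(\gamma), \tag{15}$$

$$\gamma'(D)=-\frac{g(\gamma(D))}{\|g(\gamma(D))\|^2}. \tag{16}$$

*Proof.* A minimizing sequence is bounded in $H^1$, so a subsequence converges uniformly and weakly in $H^1$. The limit is a descent curve, and it is optimal by weak lower semicontinuity of $E$.

Let $\gamma$ be optimal and write $g=g(\gamma(t))$. Almost everywhere $g^{\mathrm T}\gamma'=-1$, so that
$$\Big|\frac{d}{dt}\|g\|\Big|\le\mu\|\gamma'\|\le\mu\|\gamma'\|^2\|g\|.$$
Gronwall's inequality gives $\|g\|\ge\|g_1\|e^{-\mu E(\gamma)}>0$. Hence the orthogonal projector $\Pi(t)$ onto $g^\perp$ is of class $H^1$.

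By the implicit function theorem, near $\gamma([0,D])\times\{0\}$ there is a $C^2$ function $\varphi(x,v)$ with $\varphi(x,0)=0$ and $f(x+v+\varphi(x,v)g(x))=f(x)$. Let $\zeta$ be smooth with $\zeta(0)=0$. For small $\eta$, the curve $\gamma+\eta\zeta+\varphi(\gamma,\eta\zeta)g$ is a descent curve, and its derivative with respect to $\eta$ at $0$ is $\Pi\zeta$. Optimality yields

$$\int_0^D\big[(\Pi\gamma')^{\mathrm T}\zeta'+(\Pi'\gamma')^{\mathrm T}\zeta\big]dt=0 .$$

Since $\Pi'\gamma'\in L^1$, the function $\Pi\gamma'$ is absolutely continuous, has derivative $\Pi'\gamma'$, and vanishes at $D$. Therefore $\gamma'=\Pi\gamma'-g/\|g\|^2$ is absolutely continuous, (16) holds, and $\Pi\gamma''=0$. Differentiating $g^{\mathrm T}\gamma'=-1$ determines the component of $\gamma''$ along $g$ and gives (15) almost everywhere. The right-hand side of (15) is continuous, so $\gamma$ is $C^2$. □

**Remarks.** The proof above is standard calculus of variations. In parameter-free form, $E$ is the length for $\|v\|^2/(-g^{\mathrm T}v)$. This is a Kropina metric, and the link between such metrics and minimum-time navigation is known [19]. What matters here is that (10) is a discretization of (15).

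Conversely, short arcs of any descent curve solving (15) are fastest routes between their endpoints, even when the curve starts along $-g_1$. Write (15) as $\gamma''=-hg$, and let $\gamma+\xi$ be a descent curve with the same endpoints. From $f(\gamma+\xi)=f(\gamma)$ we get $|g^{\mathrm T}\xi|\le\mu\|\xi\|^2/2$. Hence
$$E(\gamma+\xi)-E(\gamma)=\int_0^D\big(\|\xi'\|^2+2hg^{\mathrm T}\xi\big)dt\ge0$$
by Wirtinger's inequality, provided $\mu D^2\max|h|\le\pi^2$.

The next lemma shows that nearly shortest sequences must follow an optimal curve. We suppress the index $m$ on the iterates.

**Lemma 4.** Suppose that assumption 1 holds and $T(D)<\infty$. Let $\delta_m\to0$. For each $m$, take a formula sequence with parameter $\delta_m$ that first lowers $f$ by $D$ after $N_m$ steps, and suppose that $\delta_mN_m\to T(D)$. After passing to a subsequence, there is an optimal curve $\gamma$ with the following property. For each $t\in(0,D)$ there are indices $k=k(m,t)<N_m$ such that steps $k$ and $k+1$ are not null for large $m$, and

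$$x_k,x_{k+1}\to\gamma(t),\qquad p_k,p_{k+1}\to\gamma'(t), \tag{17}$$

$$\delta_m\sum_{j=2}^k\frac{g_j}{\|g_j\|^2}\to W(t):=\int_0^t\|\gamma'\|^2\frac{g(\gamma)}{\|g(\gamma)\|^2}. \tag{18}$$

*Proof.* By lemma 2, the polygons $\gamma_m$, cut off at depth $D$, form a minimizing sequence. A subsequence converges uniformly and weakly to an optimal curve $\gamma$. Since $E(\gamma_m)\to E(\gamma)$, we have $\gamma_m'\to\gamma'$ in $L^2$. Put $t_k=f_1-f_k$. The points $x_k=\gamma_m(t_k)$, $k\le N_m$, are bounded, so $t_{k+1}-t_k\le2\delta_m\|g_k\|^2\to0$ uniformly.

For an interval $J\subset[0,D]$, let $n_m(J)$ count the indices $k\le N_m$ with $t_k\in J$. Lemma 2 gives $\liminf\delta_mn_m(J)\ge\int_J\|\gamma'\|^2$. Applying this also to the complementary intervals, and using $\delta_mN_m\to E(\gamma)$, we obtain

$$\delta_mn_m(J)\to\int_J\|\gamma'\|^2. \tag{19}$$

This proves (18) whenever $t_k\to t$.

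Fix $\eta>0$. Call step $k$ good if it is not null and $\|p_k-\gamma'(t_k)\|\le\eta$, and bad otherwise. By (14) and the uniform continuity of $\gamma'$, for large $m$ we have $\|\gamma_m'-\gamma'\|\ge\eta/4$ on the part of $[0,D]$ covered by bad steps. By the $L^2$ convergence, this part has measure $o(1)$ and contributes $o(1)$ to $E(\gamma_m)$. Lemma 2 then shows that at least $(T(D)-o(1))/\delta_m$ steps are good, so only $o(1/\delta_m)$ are bad. By (19), for large $m$ each fixed interval of positive length contains the starting times of two consecutive good steps. Letting $\eta$ and the interval around $t$ shrink sufficiently slowly gives (17). □

We now prepare for the quadratic case. Under assumption 2 and for $x\ne0$, let $e=g/\|g\|$ and let $\Pi$ be the orthogonal projector onto $e^\perp$. Put $v=\Pi Ae$, and let $B$ be the restriction of $\Pi A$ to $e^\perp$. The eigenvalues $\theta_1\le\dots\le\theta_{n-1}$ of $B$ satisfy $\lambda_j\le\theta_j\le\lambda_{j+1}$. Coordinates of this kind are classical in the study of geodesics on an ellipsoid [12]. For $L\ge\mu$ define

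$$\chi_L(z)=\frac1{z^2}\Big(1+\sqrt{\frac L{L-z}}\Big),\qquad \Gamma_L(x)=\sum_{j=1}^{n-1}\int_{\lambda_j}^{\theta_j}\chi_L(z)\,dz,\qquad \Psi_L=\frac{\log f}{2L}+\Gamma_L . \tag{20}$$

The integrals are elementary:

$$\int_z^L\chi_L=\frac1L\Big(\frac y{1-y}+\operatorname{artanh}y\Big),\qquad y=\sqrt{1-z/L}. \tag{21}$$

Thus $\Gamma_L(x)$ is continuous in $(A,x,L)$. We write $\Gamma=\Gamma_\mu$. This function is nonnegative, depends on $x$ only through $e$, and vanishes when $Ae=\mu e$. Its maximum $\int_{\lambda_1}^\mu\chi_\mu$ is attained when $Ae=\lambda_1e$. By (21) and the inequality $\chi_\mu\ge2/z^2$,

$$2\kappa-2\le\max\mu\Gamma=2\kappa+\tfrac12\log\kappa+O(1). \tag{22}$$

**Lemma 5.** Suppose that assumption 2 holds. On the open set where $\theta_{n-1}<L$, the function $\Psi_L$ and the vector field $p^*=(-e+B\chi_L(B)v)/\|g\|$ are smooth. There, every $p$ with $g^{\mathrm T}p=-1$ satisfies

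$$\|p\|^2+\nabla\Psi_L^{\mathrm T}p=\|p-p^*\|^2+\frac{1}{L\|g\|^2}\,\frac{\det(LI-A)}{\det(LI-B)}. \tag{23}$$

*Proof.* Write $\chi=\chi_L$. Up to a constant, $\Gamma_L$ is the trace of a primitive of $\chi$ evaluated at $B$. Smoothness follows because $\chi$ is analytic on $(0,L)$.

Write $p=(-e+w)/\|g\|$ with $w\perp e$, and let a dot denote differentiation in the direction $p$. Then

$$\dot e=\frac{\Pi Ap}{\|g\|}=\frac{Bw-v}{\|g\|^2}. \tag{24}$$

Represent $B$ as $U^{\mathrm T}AU$, where the orthonormal basis $U$ of $e^\perp$ moves according to $\dot U=-e\dot e^{\mathrm T}U$. In this basis $\dot B=-\dot ev^{\mathrm T}-v\dot e^{\mathrm T}$. Hence $\dot\Gamma_L=\operatorname{tr}(\chi(B)\dot B)=-2\dot e^{\mathrm T}\chi(B)v$. Also $\dot f=-1$, and the Schur complement formula gives
$$\frac{\|g\|^2}{2f}=\frac1{e^{\mathrm T}A^{-1}e}=e^{\mathrm T}Ae-v^{\mathrm T}B^{-1}v.$$
Therefore $\|g\|^2$ times the left-hand side of (23) equals

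$$\|w-B\chi(B)v\|^2+1+v^{\mathrm T}\big(2\chi(B)-B^2\chi(B)^2\big)v-\frac{e^{\mathrm T}Ae-v^{\mathrm T}B^{-1}v}{L}. \tag{25}$$

By (20),
$$2\chi(z)-z^2\chi(z)^2=-\frac1{z(L-z)}=-\frac1L\Big(\frac1z+\frac1{L-z}\Big).$$
So the terms of (25) after the first add up to $L^{-1}\big[L-e^{\mathrm T}Ae-v^{\mathrm T}(LI-B)^{-1}v\big]$. The bracket is the Schur complement of $LI-B$ in $LI-A$, and (23) follows. □

The last two lemmas concern a fixed $\delta$. Under assumption 2, every step that is not null satisfies

$$1-\rho_k=a_kp_k^{\mathrm T}Ap_k\in(0,\delta\mu],\qquad f_k-f_{k+1}=\tfrac12(1+\rho_k)a_k. \tag{26}$$

When $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, we call a DY run *positive* if all coordinates of all its iterates are positive. Inequalities between vectors are meant coordinatewise.

**Lemma 6.** Under assumption 2, every DY run converges to $0$, and $\ell_k:=\sum_{j\ge k}a_j$ satisfies $f_k\le\ell_k\le2f_k$. Put $s_k=\ell_1-\ell_k$. If $A$ is diagonal and the run is positive, then

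$$-x_k/\ell_k\le p_k\le x_k/s_k\quad\text{for }k\ge2, \tag{27}$$

$$\|p_k\|^2\le\frac8{\lambda_1\ell_1}\le\frac{8}{\lambda_1f_1}\quad\text{whenever }s_k\le\ell_1/2. \tag{28}$$

*Proof.* If $f_k$ did not tend to $0$, the gradients would be bounded away from $0$. Then (11) would give $\|p_k\|^2=O(k)$, so $\sum a_k=\sum\delta/\|p_k\|^2=\infty$, contrary to (26). Thus $f_k\to0$, and summing (26) gives the bounds on $\ell_k$.

Let $X(s)$, $0\le s<\ell_1$, be the polygon with $X(s_k)=x_k$ and right derivative $X'=p_k$ on $[s_k,s_{k+1})$. For a positive run, $p_{k+1}-p_k=-b_kAx_{k+1}\le0$. Each coordinate of $X$ is therefore positive and concave, whence
$$-\frac{X(s)}{\ell_1-s}\le X'(s)\le\frac{X(s)}s\qquad(0<s<\ell_1).$$
This contains (27). Since $\|X\|^2\le2f_1/\lambda_1$, it also gives
$$\|X'(\ell_1/2)\|^2\le\frac{8f_1}{\lambda_1\ell_1^2}\le\frac8{\lambda_1\ell_1}.$$
By (11), $\|p_k\|$ is increasing, and (28) follows. □

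**Lemma 7.** Suppose that assumption 2 holds, $A$ is diagonal and $x_1>0$. For every $\delta\in(0,1/\mu)$ there is a positive DY run from $x_1$.

*Proof.* We use an exit-point argument of Ważewski's type [18]. For $0\le\nu\le1$ let $A_\nu=(1-\nu)\mu I+\nu A$, so that $A\preceq A_\nu\preceq\mu I$. For $w\in x_1^\perp$ consider the DY run for $A_\nu$ with

$$p_1=w-\frac{1+x_1^{\mathrm T}A_\nu w}{x_1^{\mathrm T}A_\nu x_1}\,x_1 .$$

Fix $R>0$ with $R^2>8/(\lambda_1f_1)$. Since $\|p_1\|\ge\|w\|$, (28) shows that no run with $\|w\|=R$ is positive, for any $\nu$.

For a run that is not positive, let $y$ be the first point at which its polygon meets the boundary of the positive orthant. By (14) the gradient does not vanish on the polygon, so $y\ne0$. As $y$ has a zero coordinate, it is not a multiple of $x_1$. Its orthogonal projection $Y(\nu,w)$ onto $x_1^\perp$ is therefore nonzero.

A coordinate that vanishes at $y$ becomes negative immediately afterwards. This is clear in the interior of a side. At a vertex $y=x_{k+1}$, the same coordinate of $g_{k+1}$ vanishes, so by (10) its negative slope is unchanged. The vertices depend continuously on $(\nu,w)$. It follows that $Y$ is continuous wherever it is defined.

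For $\nu=0$ the run stays in the plane spanned by $x_1$ and $w$. By (8) and (10), $x_k\wedge p_k=x_1\wedge w$ for all $k$, so the polygon turns monotonically about the origin from $x_1$ towards $w$. Until it leaves the orthant, its angle with $x_1$ is less than $\pi/2$. Hence $Y(0,w)$ is a positive multiple of $w$ when $\|w\|=R$.

Thus, on the sphere $\|w\|=R$, the map $Y(1,\cdot)$ is homotopic to the identity through nonvanishing maps. By Brouwer's theorem it has no continuous nonvanishing extension to the ball. So some $w$ in the ball gives a positive run for $A_1=A$. □

**Theorem 8.** Suppose that assumption 1 holds and $T(D)<\infty$. Let $\gamma$ be an optimal curve. There are constants $C$ and $\delta_0>0$ such that, for $\delta\le\delta_0$, the number $N$ of steps in which the DY run with $d_1=\gamma'(0)$ lowers $f$ by $D$ satisfies

$$\frac{T(D)}\delta-\mu T(D)\le N^*(\delta,D)\le N\le\frac{T(D)}\delta+C. \tag{29}$$

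*Proof.* By lemma 2, only the last inequality needs proof. Write $T=T(D)$. On the open set where $g(x)\ne0$ and $p\ne0$, define the $C^1$ vector field

$$V(x,p)=\frac1{\|p\|^2}\Big(p,\ -\frac{p^{\mathrm T}\nabla^2f(x)p}{\|g(x)\|^2}\,g(x)\Big).$$

By (15), the change of parameter $u=\int_0^t\|\gamma'\|^2$ turns $(\gamma,\gamma')$ into an integral curve $z(u)$ of $V$ on $[0,T]$. Extend it to $[0,T+\eta]$ for some $\eta>0$. The quantity $g^{\mathrm T}p=-1$ is conserved by $V$. Hence $df/du=-\|p\|^{-2}\le-c$ along the extended curve, for some $c>0$.

For the DY run put $z_k=(x_k,p_k)$, so that $z_1=z(0)$. Taylor's formula gives
$$1-\rho_k=(g_{k+1}-g_k)^{\mathrm T}p_k=\delta\,\frac{p_k^{\mathrm T}\nabla^2f(x_k)p_k}{\|p_k\|^2}+O(\delta^2).$$
By (8) and (10), $z_{k+1}=z_k+\delta V(z_k)+O(\delta^2)$, uniformly for $z_k$ in a compact neighborhood of the curve. While $z_k$ stays in that neighborhood,
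$$\|z_{k+1}-z(k\delta)\|\le(1+C_1\delta)\|z_k-z((k-1)\delta)\|+C_1\delta^2 .$$
By induction, for small $\delta$ the run does stay there, and $\|z_{k+1}-z(k\delta)\|\le\delta e^{C_1(T+\eta)}$ for $k\delta\le T+\eta$. Consequently
$$f_{k+1}\le f_1-D-c(k\delta-T)+C_2\delta\qquad(T\le k\delta\le T+\eta).$$
Taking $k=\lceil T/\delta+C_2/c\rceil$ completes the proof. □

None of the other four methods has this property.

**Theorem 9.** Suppose that assumption 2 holds, $x_1$ is not an eigenvector of $A$, and $0<D<f_1$. There are $c>0$ and $\delta_0>0$ such that, for $\delta\le\delta_0$, the FR, PR, HS and CD methods with steplength (6) cannot lower $f$ by $D$ in fewer than $(1+c)N^*(\delta,D)$ steps. This holds for all choices of $d_1$ and $Q_k\succeq I$, which may depend on $\delta$.

*Proof.* The segment from $x_1$ towards $0$ shows that $T(D)<\infty$. If the theorem fails, then by (29) one of the four methods produces sequences as in lemma 4. Let $\gamma$ be the resulting optimal curve. Put $p=\gamma'$, $g=A\gamma$, and
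$$\phi=\frac{p^{\mathrm T}Ap}{\|p\|^2},\qquad \omega=g^{\mathrm T}Ap+\phi .$$
From (15) and $g^{\mathrm T}p=-1$ we obtain

$$\phi'=-\frac{2\phi\,\omega}{\|g\|^2},\qquad \omega'=\|Ap\|^2-\frac{(p^{\mathrm T}Ap)(g^{\mathrm T}Ag)}{\|g\|^2}+\phi'. \tag{30}$$

Wherever $p$ is parallel to $g$, we have $p=-g/\|g\|^2$ and hence $\omega=0$. By (16) this happens at $t=D$, where (30) gives
$$\omega'(D)=\frac{\|Ag\|^2\|g\|^2-(g^{\mathrm T}Ag)^2}{\|g\|^6}.$$
If this number were zero, $\gamma(D)$ and $\gamma'(D)$ would be multiples of one eigenvector. Since (15) has the form $\gamma''=-h(t)A\gamma$, the same would hold for $x_1$, which is excluded. So $\omega\ne0$ on some interval $J=(D-\eta,D)$. On $J$, the vectors $p$ and $g$ are linearly independent and $\phi'\ne0$. We show that each method leads to a contradiction.

*The HS method.* Here $d_{k+1}^{\mathrm T}(g_{k+1}-g_k)=0$, that is, $p_{k+1}^{\mathrm T}Ap_k=0$. By (17), $p^{\mathrm T}Ap=0$, which is impossible.

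*The CD method.* Here $d_{k+1}=-g_{k+1}+\|g_{k+1}\|^2p_k$, so that $(1+\rho_k)p_{k+1}=p_k-g_{k+1}/\|g_{k+1}\|^2$. By (9) and (17), $p=-g/\|g\|^2$, contradicting independence on $J$.

For the remaining methods, pass to a subsequence along which $d_1/\|d_1\|\to\bar d$.

*The PR method.* By (9), $|\beta_k|\le2\delta_m\mu$. The gradients are bounded, so unrolling (2) gives
$$d_k=-g_k+v_k+O(\delta_m),\qquad v_k=\beta_2\cdots\beta_k\,d_1\quad(k\ge2).$$
Fix $t\in J$. Since $p(t)$ is not parallel to $g$, we have $\liminf\|v_{k(m,t)}\|>0$. For $0<t'<t$ we have $k(m,t')<k(m,t)$ for large $m$, and therefore $\|v_{k(m,t')}\|\to\infty$. Thus $p$ is parallel to $\bar d$ on $(0,t)$. Then $\phi$ is constant there, a contradiction.

*The FR method.* The vectors $w_k=\delta_md_k/\|g_k\|^2$ satisfy $w_k=w_1-\delta_m\sum_{j=2}^kg_j/\|g_j\|^2$. If $\|w_1\|\to\infty$ along a subsequence, then by (17) and (18) $p$ is parallel to $\bar d$ throughout, and again $\phi$ is constant. Otherwise we may assume $w_1\to\bar w$. Then $\bar w-W(t)=r(t)p(t)$, where $r=-g^{\mathrm T}(\bar w-W)$ is $C^1$. Differentiating and using (15), we get
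$$-\frac{\|p\|^2}{\|g\|^2}\,g=r'p-r\,\frac{p^{\mathrm T}Ap}{\|g\|^2}\,g .$$
On $J$ this forces $r'=0$ and $r\phi=1$, contradicting $\phi'\ne0$. □

We next compute the optimum for quadratics.

**Theorem 10.** Suppose that assumption 2 holds. For $0<\varepsilon<1$ let $D=(1-\varepsilon)f_1$. Then

$$\lim_{\delta\to0}\delta N^*(\delta,D)=T(D)\le\frac1{2\mu}\log\frac1\varepsilon+\Gamma(x_1), \tag{31}$$

and the difference between the two sides of the inequality tends to $0$ as $\varepsilon\to0$.

*Proof.* The equality follows from theorem 8. For the inequality, suppose first that $\mu$ is a simple eigenvalue, with a unit eigenvector $u$ such that $u^{\mathrm T}g_1>0$. Wherever $u^{\mathrm T}e>0$ we have $\theta_{n-1}<\mu$, so lemma 5 applies with $L=\mu$. Let $\gamma$ solve $\gamma'=p^*(\gamma)$ with $\gamma(0)=x_1$. Since $g^{\mathrm T}p^*=-1$, we have $f(\gamma(t))=f_1-t$.

Projecting $Au=\mu u$ onto $e^\perp$ gives $\Pi u=(u^{\mathrm T}e)(\mu I-B)^{-1}v$. By (24), $\|g\|^2e'=\sqrt\mu\,(\mu I-B)^{-1/2}v$. Hence
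$$\|g\|^2(u^{\mathrm T}e)'=\sqrt\mu\,(u^{\mathrm T}e)\,v^{\mathrm T}(\mu I-B)^{-3/2}v\ge0 .$$
The solution therefore stays in a compact part of the domain of $p^*$ and exists on $[0,D]$. The right-hand side of (23) vanishes along it, so
$$E(\gamma)=\Psi_\mu(x_1)-\Psi_\mu(\gamma(D))\le\frac1{2\mu}\log\frac1\varepsilon+\Gamma(x_1).$$

A general pair $(A,x_1)$ is a limit of pairs of this kind with the same $f_1$. Their curves are bounded in $H^1$, and a weak limit is a descent curve for $(A,x_1)$. The continuity of $\Gamma$ and the lower semicontinuity of $E$ give (31).

Now let $\gamma$ be optimal and $0\le s\le D$. For $L>\mu$, lemma 5 applies at every $x\ne0$, and the right-hand side of (23) is nonnegative. Integrating and letting $L\downarrow\mu$ gives
$$\int_0^s\|\gamma'\|^2\ge\Psi_\mu(x_1)-\Psi_\mu(\gamma(s)).$$
On $[s,D]$ we use $\|\gamma'\|^2\ge1/\|g\|^2\ge1/(2\mu f)$. Adding the two estimates yields

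$$T(D)\ge\frac1{2\mu}\log\frac1\varepsilon+\Gamma(x_1)-\Gamma(\gamma(s)). \tag{32}$$

Since $1/\|g\|^2=e^{\mathrm T}A^{-1}e/(2f)$, the bound (31) also implies
$$\int_0^D\big(\mu e^{\mathrm T}A^{-1}e-1\big)\frac{dt}{f_1-t}\le2\mu\Gamma(x_1).$$
So at some $s$ we have $0\le\mu e^{\mathrm T}A^{-1}e-1\le2\mu\Gamma(x_1)/\log(1/\varepsilon)$. As $\varepsilon\to0$, the corresponding vectors $e$ approach the eigenspace of $\mu$, and $\Gamma(\gamma(s))\to0$. Together with (32), this proves the last assertion. □

Finally, we remove the restriction to small $\delta$.

**Theorem 11.** Suppose that assumption 2 holds and $0<\delta<1/\mu$. Every formula sequence satisfies $f_{k+1}\ge(1-\delta\mu)^{2k}f_1$. For every $x_1\ne0$ there is a first direction, which may depend on $\delta$, whose DY run satisfies

$$f_{k+1}\le\Big(1-\delta\mu+\frac Kk\Big)^{2k}f_1\quad\text{for all }k\ge1,\qquad K=2\kappa+8\sqrt\kappa+3. \tag{33}$$

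*Proof.* Put $r_k=\sqrt{f_{k+1}/f_k}$. For a step that is not null, $1=(x_k^{\mathrm T}Ap_k)^2\le2f_k\,p_k^{\mathrm T}Ap_k$. By (26),
$$f_k-f_{k+1}=\frac{1-\rho_k^2}{2p_k^{\mathrm T}Ap_k}\le(1-\rho_k^2)f_k .$$
Thus $r_k\ge\rho_k\ge1-\delta\mu$, which proves the lower bound.

For (33), choose orthonormal coordinates in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $x_1\ge0$. Suppose first that $x_1>0$, and take the positive run of lemma 7. Let $\eta_k=r_k-(1-\delta\mu)\in[0,\delta\mu]$. By the inequality of arithmetic and geometric means, it suffices to prove $\sum_k\eta_k\le K$.

We use a Riccati substitution, as in non-oscillation theory [10]. With $(n)$ marking the last coordinate, put
$$\xi_k=-2f_k\frac{p_k^{(n)}}{x_k^{(n)}},\qquad q_k=\frac{x_{k+1}^{(n)}}{x_k^{(n)}}>0,\qquad Z_k=\xi_k+\mu\,x_k^{\mathrm T}p_k .$$
From (8), (10) and (26),
$$\xi_k=\frac{(1+\rho_k)(1-q_k)}{1-r_k^2},\qquad \xi_{k+1}=\frac{r_k^2}{q_k}\,\xi_k+2\mu b_kf_{k+1},$$
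$$x_{k+1}^{\mathrm T}p_{k+1}=x_k^{\mathrm T}p_k+\delta-2b_kf_{k+1}.$$
Using $q_k+r_k^2/q_k\ge2r_k$ and then $\rho_k\le r_k$, we obtain

$$\begin{aligned}Z_{k+1}-Z_k&=\delta\mu-\frac{1+\rho_k}{1-r_k^2}\Big(1+r_k^2-q_k-\frac{r_k^2}{q_k}\Big)\\&\ge\delta\mu-(1+\rho_k)\frac{1-r_k}{1+r_k}\ \ge\ \eta_k .\end{aligned} \tag{34}$$

By lemma 6, $\xi_k\le2f_k/\ell_k\le2$ for $k\ge2$. Moreover $x_k^{\mathrm T}p_k<0$ infinitely often, since otherwise $\|x_k\|$ would eventually increase, whereas $x_k\to0$. As $Z_k$ is nondecreasing, $Z_k\le2$ for all $k$.

Let $m\ge2$ be the first index with $s_m\ge\ell_1/(2\sqrt\kappa)$. By (27),
$$Z_m\ge-\frac{2f_m}{s_m}-\frac{\mu\|x_m\|^2}{\ell_m}\ge-4\sqrt\kappa-2\kappa .$$
Hence (34) gives $\sum_{k\ge m}\eta_k\le2\kappa+4\sqrt\kappa+2$. For the earlier steps, (28) gives
$$\sum_{k<m}\eta_k\le(m-1)\delta\mu\le1+\mu\sum_{k\le m-2}a_k\|p_k\|^2\le1+\frac{8\kappa\,s_{m-1}}{\ell_1}\le1+4\sqrt\kappa .$$
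Thus $\sum_k\eta_k\le K$.

If $x_1$ has zero coordinates, approximate it by positive vectors. By (28) the corresponding vectors $p_1$ are bounded, so a subsequence converges. Each iterate depends continuously on $(x_1,p_1)$, so (33) holds for the limiting run. □

## 3. Final remarks

The right-hand side of (33) is at most $e^{2(K-k\delta\mu)}f_1$. The run of theorem 11 therefore reaches $f\le\varepsilon f_1$ within
$$\Big\lceil\frac{K+\frac12\log(1/\varepsilon)}{\delta\mu}\Big\rceil$$
steps. The right-hand side of (33) is also at most $(1-\delta\mu)^{2k}e^{2K/(1-\delta\mu)}f_1$. Hence the same run exceeds $N^*$ by at most $\lceil K/(\delta\mu(1-\delta\mu))\rceil$ steps, for all $\varepsilon$ at once. By theorem 10 and (22), no constant smaller than $2\kappa-2$ can replace $K$ for all $x_1$ and $\delta$, so the leading term of $K$ is sharp.

Sun and Zhang [17] suggested placing second order information in $Q_k$. Under the normalization in (6) and for small $\delta$, theorem 8 shows that this saves at most a bounded number of steps once the directions are well chosen. It also shows that all the global information needed for such directions can be put into the single vector $d_1$. After that, the DY formula generates them from gradients alone.

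Our results do not give an inexpensive way to find this vector. In theorem 8 it comes from a boundary value problem in which, by (16), the steepest descent direction occurs at the end of the run. In theorem 11 it comes from a topological argument. There is thus no conflict with lower bounds for methods that learn about $f$ only through its gradients. We have not determined $N^*$ exactly for fixed $\delta$, and we do not know how closely a stable rule with little storage, started along $-g_1$, can approach it.
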